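# Convergence of restarted GMRES for matrices with a semidefinite or weakly indefinite symmetric part

Claude

*Autonomous unpublished manuscript*

**Summary.** Jbilou and Sadok proved that GMRES($m$), $m\ge2$, converges for every nonsingular skew symmetric matrix. Each cycle multiplies the squared residual norm by at most $1-\kappa^{-2}$, where $\kappa$ is the condition number. We extend this result to all nonsingular matrices with a semidefinite symmetric part, with a factor $1-(1-o(1))\kappa^{-2}$ as $\kappa\to\infty$. For $m=2$ the constant $1$ cannot be improved. We then allow an indefinite symmetric part. Consider all real matrices with norm at most $1$, singular values at least $\sigma$ and symmetric part at least $-\delta I$. The smallest restart length which ensures convergence for all of them is asymptotic to
$$\frac{3\sqrt3}{2}\,\frac{\arcsin(\delta/\sigma)}{\sqrt{\sigma^2-\delta^2}}$$
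when $\sigma\to0$ and $\min(\delta,\sigma-\delta)/\sigma^2\to\infty$. Away from this threshold, we also find the asymptotic worst-case reduction per cycle for $1\ll m\ll1/\sigma$. When the data are the norm of the iteration matrix and the smallest singular value of the system matrix, the smallest restart length is found exactly. The main tool is a von Neumann inequality on a circular arc for polynomials of restricted degree.

*Mathematics Subject Classification:* 65F10, 47A25

## 1. Introduction

This work is concerned with the convergence of the restarted GMRES method of Saad and Schultz [16] for a real nonsingular system $Cx=b$, in exact arithmetic. The same iterates are produced by cycling the reduced rank extrapolation (RRE) on the basic iteration $s_{j+1}=Bs_j+b$, where $B=I-C$; see [18] and [10].

Convergence holds for every restart length when the symmetric part of $C$ is definite [8], and the rate in that case was improved in [3]. Jbilou and Sadok [10, Theorem 11] treated the case where the symmetric part vanishes. They showed that, for $m\ge2$, the residuals at the ends of the cycles satisfy
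$$\|r_k\|^2\le(1-\kappa^{-2})\|r_{k-1}\|^2. \tag{1.1}$$

Several later results allow the origin to lie in the numerical range. Simoncini and Szyld [19] exclude stagnation when one of the symmetric and skew symmetric parts dominates the other, and Chen and Greif [5] consider a small skew symmetric part. For a semidefinite symmetric part, a factor $1-c\kappa^{-2}$ with a small constant $c$ follows from the analysis of the extragradient method [13], [1]. The closest general result is that of Crouzeix and Greenbaum [6], who bound the residual by polynomial approximation on the numerical range with a disk removed. In its 2026 form, their bound carries a constant between $2$ and $4$. It therefore proves convergence only if a cycle is long enough to halve the residual norm, and it does not locate the restart length at which stagnation ceases.

We will obtain matching upper and lower estimates. In Section 3, (1.1) is extended to semidefinite symmetric parts with asymptotically the same constant. In Section 4, we prove a von Neumann inequality with constant $1$ on an arc, for degrees up to a sharp limit. It gives the exact restart length required by the data $\|B\|$ and $\sigma_{\min}(C)$, even when the basic iteration diverges. Section 5 contains the main results, Theorems 5 and 6. For large condition numbers, and in the parameter ranges stated there, they give the required restart length and the worst-case rate in terms of $\|C\|$, $\sigma_{\min}(C)$ and the least eigenvalue of the symmetric part. No separate assumption on the skew symmetric part, and no normality, is needed. Some examples close the paper.

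*Notations:* We set $C_{\rm s}=(C+C^{\rm T})/2$ and $\kappa=\|C\|/\sigma_{\min}(C)$, with Euclidean norms. For symmetric matrices, $X\ge Y$ means that $X-Y$ is positive semidefinite. The real polynomials of degree at most $m$ form the space $\mathcal P_m$, and $\|p\|_E=\max_E|p|$. A class of matrices always contains matrices of all orders. The letters $K$ and $c$ denote positive constants which may change from line to line.

## 2. The restarted method

A cycle of GMRES($m$) replaces $r_{k-1}$ by the shortest vector $r_k=p(C)r_{k-1}$ with $p\in\mathcal P_m$ and $p(0)=1$. For a matrix $C$ and a compact set $E$, let
$$\rho_m(C)=\max_{\|x\|=1}\ \min_{p\in\mathcal P_m,\ p(0)=1}\|p(C)x\|,\qquad e_m(E)=\min_{p\in\mathcal P_m,\ p(0)=1}\|p\|_E .$$
The maximum is attained, by upper semicontinuity. We have $\|r_k\|\le\rho_m(C)\|r_{k-1}\|$, and a maximizing vector stagnates if $\rho_m(C)=1$. Hence GMRES($m$) converges for every initial vector if and only if $\rho_m(C)<1$.

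Our lower bounds use the following known fact about normal matrices; see [9], [12] and [22].

**Lemma 1.** *Let $E\subset\mathbb C\setminus\{0\}$ be compact and symmetric about the real axis. There are a real normal matrix with spectrum in $E$ and a vector $r_0\neq0$ such that $\|r_k\|=e_m(E)^k\|r_0\|$ for all $k$.*

*Proof.* By the minimax theorem, some probability measure $\nu$ on $E$ satisfies $\min_p\int|p|^2d\nu=e_m(E)^2$. By Carathéodory's theorem, we may assume that it consists of finitely many masses $\nu_j$ at points $z_j$. A polynomial $p_*$ attaining $e_m(E)$ then minimizes the integral, and $|p_*(z_j)|=e_m(E)$ whenever $\nu_j>0$.

Take the direct sum of the real $2\times2$ matrices representing multiplication by the $z_j$, and let the blocks of $r_0$ have squared norms $\nu_j$. Then $r_1=p_*(C)r_0$. All the block norms are multiplied by $e_m(E)$, so the argument repeats. □

## 3. Analysis of the semidefinite case

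We begin with the direct extension of (1.1).

**Theorem 1.** *Let $C$ be nonsingular with $C_{\rm s}$ semidefinite, and let $m\ge2$. Then GMRES($m$) converges for every initial vector, and*
$$\|r_k\|^2\le\Big(1-\frac{c(\kappa)}{\kappa^2}\Big)\|r_{k-1}\|^2,\qquad c(\kappa)=\max\Big\{\frac14,\ (1+\kappa^{-1/2})^{-6}\Big\}. \tag{3.1}$$
*For every $\kappa\geq1$, there is such a matrix with $\rho_2(C)^2\ge1-1/(\kappa^2+1)$.*

*Proof.* After scaling, we have $\|C\|=1$ and $C_{\rm s}\ge0$. The form $\langle v,w\rangle=(v,w)-(Cv,Cw)$ is then positive semidefinite. We use the extragradient polynomial $q(z)=1-hz+h^2z^2$ of [13], with $0<h<1$.

Let $\|x\|=1$, $u=Cx$ and $y=x-hu$. Expanding the squared norm of $q(C)x=x-hCy$, we get
$$\Delta:=1-\|q(C)x\|^2=2h(y,C_{\rm s}y)+h^4\langle u,u\rangle+h^2(1-h^2)\|u\|^2. \tag{3.2}$$
The choice $h^2=1/2$ gives $\Delta\ge1/(4\kappa^2)$.

Now let $w=C^{-1}x$. We have
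$$1=(Cw,x)=2(w,C_{\rm s}x)-(w,u)=2(w,C_{\rm s}x)-\langle w,u\rangle-(x,Cu).$$
Here $\langle w,w\rangle\le\kappa^2$, $(w,C_{\rm s}w)=(w,x)\le\kappa$ and $x=y+hu$. The Cauchy–Schwarz inequality for the two semidefinite forms yields
$$1\le\kappa\langle u,u\rangle^{1/2}+2\sqrt\kappa\,(y,C_{\rm s}y)^{1/2}+(2\sqrt\kappa+1)\|u\|.$$
Applying it once more and using (3.2), we obtain
$$\frac1\Delta\le\frac{\kappa^2}{h^4}+\frac{2\kappa}h+\frac{(2\sqrt\kappa+1)^2}{h^2(1-h^2)}.$$
With $\epsilon=\kappa^{-1/2}$ and $h^2=1/(1+\epsilon)$, the right-hand side is at most
$$\kappa^2(1+\epsilon)^2\big(1+2\epsilon^2+\epsilon(2+\epsilon)^2\big)\le\kappa^2(1+\epsilon)^6 .$$
This proves (3.1).

For the last statement, take $E=\{1,\pm i/\kappa\}$ and $v=(1+\kappa^{-2})^{-1/2}$. Lagrange interpolation gives, for $p\in\mathcal P_2$,
$$|p(0)|\le(1+v-v^2)\|p\|_E\le v^{-1}\|p\|_E .$$
Thus $e_2(E)\ge v$. We apply Lemma 1, keeping a block for each point of $E$. □

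No weaker hypothesis on $C_{\rm s}$ alone is sufficient.

**Theorem 2.** *Let $S$ be a symmetric indefinite matrix of order $N\ge3$. There is a nonsingular $C$ with $C_{\rm s}=S$ and $\rho_{N-1}(C)=1$.*

*Proof.* Combining eigenvectors for eigenvalues of opposite signs, we find a unit vector $v_1$ with $(v_1,Sv_1)=0$ and $Sv_1\ne0$. Complete it to an orthonormal basis such that $Sv_1=a(v_2+v_N)$ with $a>0$.

In this basis, let $C$ be the upper Hessenberg matrix with $c_{j+1,j}=2a$, $c_{jj}=s_{jj}$ and $c_{ij}=2s_{ij}-c_{ji}$ for $i<j$. Then $C_{\rm s}=S$, and the first row of $C$ is $(0,\dots,0,2a)$. Hence $|\det C|=(2a)^N$, and $C^jv_1\in\operatorname{span}\{v_2,\dots,v_{j+1}\}$ is orthogonal to $v_1$ for $1\le j\le N-1$. □

In the indefinite case, the negative part of $C_{\rm s}$ must therefore be compared with other data. We will compare it with the singular values of $C$.

## 4. Analysis in terms of the iteration matrix

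Let $\lambda>0$ and $|1-\lambda|<s<1+\lambda$. Define $\alpha,\gamma\in(0,\pi)$ by $e^{i\alpha}=\lambda-se^{-i\gamma}$. They are the angles at $0$ and at $\lambda$ of the triangle with vertices $0,\lambda,e^{i\alpha}$. Thus $\alpha+\gamma<\pi$ and
$$4\lambda\sin^2\frac\alpha2=s^2-(1-\lambda)^2,\qquad\cos\gamma=\frac{\lambda^2+s^2-1}{2\lambda s}. \tag{4.1}$$
We consider the arc
$$\Gamma=\{\zeta:|\zeta|=1,\ |\zeta-\lambda|\ge s\}=\{e^{i\theta}:\alpha\le|\theta|\le\pi\}.$$

Von Neumann's inequality bounds $\|p(T)\|$, for $\|T\|\le1$, by the maximum of $|p|$ on the whole unit circle. The next theorem removes a gap from that circle. Its proof uses the classical isometric dilation [20]. Refinements of von Neumann's inequality under algebraic constraints can be found in [2].

**Theorem 3.** *Let $\|T\|\le1$ and $\sigma_{\min}(\lambda I-T)\ge s$. If $(m-1)\alpha\le\gamma$, then $\|p(T)\|\le\|p\|_\Gamma$ for every polynomial $p$ of degree at most $m$.*

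*Proof.* Let $D=(I-T^*T)^{1/2}$. On square summable sequences of vectors, define the isometry
$$V(f_0,f_1,f_2,\dots)=(Tf_0,Df_0,f_1,f_2,\dots).$$
Fix a vector $x$ and put $\hat x=(x,0,0,\dots)$. If $\deg q\le m-1$, then $f=q(V)\hat x$ satisfies $f_j=0$ for $j\ge m$, and
$$\begin{aligned}\|(\lambda I-V)f\|^2-s^2\|f\|^2={}&\big(\|(\lambda I-T)f_0\|^2-s^2\|f_0\|^2\big)+\|\lambda f_1-Df_0\|^2\\&+\sum_{j=1}^{m-1}\big(\|\lambda f_{j+1}-f_j\|^2-s^2\|f_j\|^2\big).\end{aligned} \tag{4.2}$$
The first two terms are nonnegative. The sum equals $\lambda\sum_{j,k}J_{jk}(f_j,f_k)$, where $J$ is the tridiagonal matrix of order $m-1$ with off-diagonal entries $-1$ and diagonal
$$(2\cos\alpha-\lambda,\ 2\cos\alpha,\ \dots,\ 2\cos\alpha).$$
By the three-term recurrence, its leading minor of order $j$ is $s\sin(\gamma-j\alpha)/\sin\alpha$. These minors are positive for $j<m-1$, and the last one is nonnegative. Hence $J\ge0$, and (4.2) is nonnegative.

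The trigonometric polynomial $\|p\|_\Gamma^2-|p(\zeta)|^2$ has degree at most $m$ and is nonnegative on $\Gamma$. We claim that, on the unit circle,
$$\|p\|_\Gamma^2-|p|^2=|q_0|^2+(|\lambda-\zeta|^2-s^2)|q|^2,\qquad\deg q_0\le m,\quad\deg q\le m-1. \tag{4.3}$$
Indeed, put $\zeta=(v+i)/(v-i)$ with $v$ real, and $v_0=\cot(\alpha/2)$. The left-hand side becomes $R(v)/(1+v^2)^m$, where $R\in\mathcal P_{2m}$ is nonnegative on $[-v_0,v_0]$. The Markov–Lukács theorem [21, Theorem 1.21.1] gives
$$R=R_0^2+(v_0^2-v^2)R_1^2,\qquad R_0\in\mathcal P_m,\quad R_1\in\mathcal P_{m-1}.$$
Now $R_0/(v-i)^m$ and $R_1/(v-i)^{m-1}$ are polynomials in $\zeta$ of the required degrees, and $(v_0^2-v^2)/(1+v^2)$ is a positive constant multiple of $|\lambda-\zeta|^2-s^2$. This proves (4.3).

Since $(V^j\hat x,V^k\hat x)$ depends only on $j-k$, identity (4.3) implies, with $f=q(V)\hat x$,
$$\|p\|_\Gamma^2\|x\|^2-\|p(V)\hat x\|^2=\|q_0(V)\hat x\|^2+\|(\lambda I-V)f\|^2-s^2\|f\|^2\ge0.$$
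The first component of $p(V)\hat x$ is $p(T)x$, and the result follows. □

*Remark.* The restriction on the degree is sharp. If $(m-1)\alpha>\gamma$, then $J$ has a negative leading minor. For the scalar $T=\lambda-s$ we have $D\neq0$, so a real $q$ can be chosen with $Df_0=\lambda f_1$ and with (4.2) negative. Let $F\in\mathcal P_m$ have real part $(|\lambda-\zeta|^2-s^2)|q|^2$ on the circle. Then $F(T)<0$ while $\operatorname{Re}F\ge0$ on $\Gamma$, and $p=1-\epsilon F$ violates the inequality for small $\epsilon>0$.

We also need a particular Szegő quadrature formula [11], whose short derivation we include. Gaps in unitary spectra were related to GMRES in [14] and [24], and phase functions of the following kind are used for that purpose in [4].

**Lemma 2.** *Let $0<a<1$ and $M\ge1$. The polynomial $\Phi(\zeta)=\zeta^M(\zeta-a)+1-a\zeta$ has $M+1$ simple zeros $\zeta_j$ on the unit circle. Those nearest to $1$ are $e^{\pm i\theta_0}$, where $0<\theta_0<\pi/M$ and*
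$$\tan\frac{M\theta_0}2\,\tan\frac{\theta_0}2=\frac{1-a}{1+a}. \tag{4.4}$$
*With $\chi_j=(1-a^2)/|\zeta_j-a|^2$ and $w_j=\chi_j/(M+\chi_j)$, we have*
$$Q(a)=\sum_jw_jQ(\zeta_j)\quad(\deg Q\le M),\qquad Q(0)=\sum_j\frac{w_j}{\chi_j}Q(\zeta_j)\quad(\deg Q<M). \tag{4.5}$$
*If $a=\lambda$, all the zeros belong to $\Gamma$ if and only if $(M-1)\alpha\le2\gamma-\pi$.*

*Proof.* The zeros are the points where the Blaschke product $\zeta^M(\zeta-a)/(1-a\zeta)$ equals $-1$. Its argument at $e^{i\theta}$ is
$$\phi(\theta)=M\theta+2\arctan\Big(\frac{1+a}{1-a}\tan\frac\theta2\Big),$$
and $\phi'(\theta)=M+(1-a^2)/|e^{i\theta}-a|^2>0$. This gives the zeros, and $\phi(\theta_0)=\pi$ is (4.4).

Moreover, $\Phi'(\zeta_j)=-(1-a\zeta_j)(M+\chi_j)/\zeta_j$. Since $\Phi(a)=1-a^2$ and $\Phi(0)=1$, Lagrange interpolation of $Q$ evaluated at $a$, and of $(1-a\zeta)Q$ evaluated at $0$, gives (4.5).

Finally, for $a=\lambda$ we have $\phi(\alpha)=(M-1)\alpha+2(\pi-\gamma)$. The zeros belong to $\Gamma$ exactly when $\phi(\alpha)\le\pi$. □

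We can now determine the restart length.

**Theorem 4.** *Let $\beta>0$ and $|\beta-1|<\sigma<\beta+1$. Define $\alpha,\gamma\in(0,\pi)$ by*
$$\cos\alpha=\frac{1+\beta^2-\sigma^2}{2\beta},\qquad\cos\gamma=\frac{1+\sigma^2-\beta^2}{2\sigma},$$
*and consider the class of real matrices $C=I-B$ with $\|B\|\le\beta$ and $\sigma_{\min}(C)\ge\sigma$.*

i) *GMRES($m$) converges for every matrix of the class and every initial vector if and only if*
$$(m-1)\alpha>2\gamma-\pi. \tag{4.6}$$

ii) *If $\beta=1$ and $(2m-1)\alpha\le\pi$, the largest value of $\rho_m(C)$ in the class is $1/\cosh\big(m\operatorname{artanh}(\sigma/2)\big)$.*

*Proof.* Set $T=B/\beta$, $\lambda=1/\beta$ and $s=\sigma/\beta$. The angles agree with (4.1). Let $E=1-\beta\Gamma$. Real normal matrices with spectrum in $E$ belong to the class. By Lemma 1 and Theorem 3, some member has $\rho_m(C)\ge e_m(E)$, and all members have $\rho_m(C)\le e_m(E)$ if $(m-1)\alpha\le\gamma$.

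i) If $\beta\le1$, then $\gamma<\pi/2$ and (4.6) always holds. In this case $\operatorname{Re}z\ge\sigma\cos\gamma>0$ on $E$, so $e_1(E)<1$.

Let $\beta>1$. We use Lemma 2 with $a=\lambda$ and $M=m$. If (4.6) fails, (4.5) gives $|Q(\lambda)|\le\|Q\|_\Gamma$ for all $Q\in\mathcal P_m$. Thus $e_m(E)=1$, and stagnation occurs.

For the converse, it is enough to treat the least $m\ge1$ satisfying (4.6). Either $m=1$ or $(m-1)\alpha\le2\gamma-\pi+\alpha<\gamma$, so Theorem 3 applies. We have $\theta_0<\alpha$. Put $q=\Phi/(\zeta^2-2\zeta\cos\theta_0+1)$ and define $F\in\mathcal P_m$ by
$$\operatorname{Re}F(e^{i\theta})=(\cos\alpha-\cos\theta)\,|q(e^{i\theta})|^2.$$
This real part is nonnegative on $\Gamma$, negative at $e^{\pm i\theta_0}$, and zero at the other nodes. By (4.5), $F(\lambda)<0$. For small $\epsilon>0$, the polynomial $Q=1-\epsilon(F-F(\lambda))$ therefore satisfies $Q(\lambda)=1$ and $\|Q\|_\Gamma<1$. Hence $e_m(E)<1$.

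ii) Here $\gamma=(\pi-\alpha)/2$, so the hypothesis is $(m-1)\alpha\le\gamma$. For $Q\in\mathcal P_m$, the function $\operatorname{Re}\big(e^{-im\theta/2}Q(e^{i\theta})\big)$ is a polynomial of degree at most $m$ in $\cos(\theta/2)$. For $\lambda=1$ and every $m$, the extremal property of the Chebyshev polynomial $\mathcal T_m$ gives
$$|Q(1)|\le\mathcal T_m\Big(\frac1{\cos(\alpha/2)}\Big)\|Q\|_\Gamma=\cosh\Big(m\operatorname{artanh}\frac s2\Big)\|Q\|_\Gamma. \tag{4.7}$$
Equality holds for $Q(e^{i\theta})=e^{im\theta/2}\mathcal T_m\big(\cos(\theta/2)/\cos(\alpha/2)\big)$. This determines $e_m(E)$. □

A first consequence is an explicit bound which, unlike (1.1), improves with $m$.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $j$ be an integer with $1\le j\le\min\{m/2,(1+\sqrt\kappa)^2\}$. Then*
$$\rho_m(C)\le1\Big/\cosh\frac{j}{2(1+\sqrt\kappa)^2}.$$

*Proof.* Scale as in Theorem 1 and take $h=\sqrt\kappa/(1+\sqrt\kappa)$. By (3.2), $T=I-hC+h^2C^2$ is a contraction. The matrix
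$$(I-T)^{-1}=h^{-1}C^{-1}+(I-hC)^{-1}$$
has norm at most $(1+\sqrt\kappa)^2=:1/s$. As $\alpha=2\arcsin(s/2)\le\pi s/2$, we have $(2j-1)\alpha\le\pi$. We conclude by Theorem 4 ii) and $\rho_{2j}(C)\le\rho_j(I-T)$. □

## 5. Restart length and rate for ill-conditioned matrices

For $0<\sigma<1$ and $\mu\le\sigma$, let $\mathcal C(\sigma,\mu)$ be the class of real matrices such that
$$\|C\|\le1,\qquad\sigma_{\min}(C)\ge\sigma,\qquad C_{\rm s}\ge\mu I,$$
and let $\rho_m(\sigma,\mu)$ be the supremum of $\rho_m(C)$ over this class. After scaling, a nonsingular skew symmetric matrix belongs to $\mathcal C(1/\kappa,0)$. The class contains the real normal matrices with spectrum in
$$E=\{z:\sigma\le|z|\le1,\ \operatorname{Re}z\ge\mu\}.$$
If $\mu\le-\sigma$, this set contains the circle $|z|=\sigma$. Then $e_m(E)=1$, and no restart length suffices. From now on, $|\mu|\le\sigma$.

Let $\Omega=\{z:|z|\le1,\ \operatorname{Re}z\ge0\}$. Let $G$ be the Green function of its exterior with pole at infinity, extended by zero on $\Omega$, and put $\Omega_r=\{G\le r\}$. We use four known facts.

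a) As $z\to0$ with $\operatorname{Re}z\le0$,
$$G(z)=(\tau+O(|z|))\,|\operatorname{Re}z|,\qquad\tau=\frac4{3\sqrt3}.$$
This follows by reflection from the value of the normal derivative at $0$. That value is given by Shugart and Altschuler [17, Corollary 2.15], who used it in lower bounds for monotone problems.

b) The sets $\Omega_r$ are convex, because $\Omega$ is convex [15].

c) (Bernstein–Walsh [23].) For $p\in\mathcal P_m$ we have $|p(z)|\le e^{mG(z)}\|p\|_\Omega$. If $0<r'<r$ and $f$ is analytic near $\Omega_r$ and real on the real axis, some $p\in\mathcal P_n$ satisfies $\|f-p\|_{\Omega_{r'}}\le Ke^{-n(r-r')}\|f\|_{\Omega_r}$, where $K$ depends only on $r$ and $r'$.

d) (Crouzeix–Palencia [7].) If $\|A\|\le1$ and $A_{\rm s}\ge0$, then $\|f(A)\|\le(1+\sqrt2)\|f\|_\Omega$ for $f$ analytic near $\Omega$.

The next two lemmas reduce the problem to that of Section 4, one in each direction. The constant in d) will affect only remainder terms.

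**Lemma 3.** *Let $0<\tau'<\tau$. There are an integer $n$ and constants $L\ge\tau'n$ and $K$ with the following property. For all small $\sigma$ and all $|\mu|\le\sigma$, there is $g_\mu\in\mathcal P_n$ such that $\lambda=g_\mu(0)$ and $T=g_\mu(C)$ satisfy, for every $C\in\mathcal C(\sigma,\mu)$,*
$$|\lambda-1-L\mu|\le K\mu^2,\qquad\|T\|\le1,\qquad\sigma_{\min}(\lambda I-T)\ge s:=L\sigma-K\sigma^2 .$$

*Proof.* Choose $\tau'<\tau_2<\tau_1<\tau$. By b) and symmetry, $\Omega_r$ has a leftmost point on the real axis. By a), we can thus fix a small $r>0$ such that $\operatorname{Re}z\ge-r/\tau_1>-1/2$ on $\Omega_r$. The function
$$f(z)=\frac{e^{-\tau_2nz}}{1+z}$$
then satisfies $\|f\|_{\Omega_r}\le2e^{nr\tau_2/\tau_1}$.

Apply c) with $0<r'<r(1-\tau_2/\tau_1)$. The error is $O(e^{-cn})$ on a fixed neighbourhood of $\Omega$. Adding to the approximant the cubic Taylor polynomial of this error at $0$, we obtain $g_*\in\mathcal P_n$ with
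$$|g_*(z)-f(z)|\le Ke^{-cn}|z|^4,\qquad z\in\Omega .$$
On $\Omega$ we have $|1-f(z)|\ge1-(1+|z|^2)^{-1/2}\ge|z|^2/4$. Hence $|1-g_*(z)|\ge|z|^2/8$ for large $n$. The function
$$\psi=\frac1{1-g_*}-\frac1{1-f}$$
has a removable singularity at $0$, is analytic near $\Omega$, and satisfies $\|\psi\|_\Omega\le32Ke^{-cn}$. Put $\epsilon=1-\tau'/\tau_2$, and fix $n$ so large that $(1+\sqrt2)\|\psi\|_\Omega\le\epsilon/2$.

Let $A$ be real and nonsingular, with $\|A\|\le1$ and $A_{\rm s}\ge0$. Both $e^{-\tau_2nA}$ and $(I+A)^{-1}$ are contractions, so $\|f(A)\|\le1$. When $I-X$ is nonsingular, $\|X\|\le1$ is equivalent to $((I-X)^{-1})_{\rm s}\ge I/2$. Therefore d) gives
$$\big((I-g_*(A))^{-1}\big)_{\rm s}\ge\frac{1-\epsilon}2\,I.$$
By the same equivalence, $g=1-(1-\epsilon)(1-g_*)$ satisfies $\|g(A)\|\le1$. This extends to singular $A$, which are limits of $(A+\eta I)/(1+\eta)$ as $\eta\downarrow0$. Moreover $g(0)=1$, $g\ne1$ on $\Omega\setminus\{0\}$, and
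$$L:=-g'(0)=(1-\epsilon)(\tau_2n+1)\ge\tau'n.$$

Now set
$$g_\mu(z)=g\Big(\frac{z-\mu}{1+|\mu|}\Big),\qquad A=\frac{C-\mu I}{1+|\mu|},\qquad a=\frac{-\mu}{1+|\mu|}.$$
Then $\lambda=g(a)$ and $T=g(A)$, which gives the first two assertions. The polynomial $(g(a)-g(z))/(z-a)$ has no zero in $\Omega$ when $a=0$. For small $a$, it therefore has none in a fixed neighbourhood of $\Omega$, and
$$\frac1{g(a)-g(z)}=\frac{-1}{g'(a)(z-a)}+k_a(z),$$
with $k_a$ analytic near $\Omega$ and bounded there uniformly in $a$. Since $A-aI=C/(1+|\mu|)$, fact d) gives $\|(\lambda I-T)^{-1}\|\le1/(L\sigma)+O(1)$. This is the third assertion. □

For the lower bounds, we use the change of variable
$$z=\frac{\lambda-\zeta}4,\qquad\lambda=1+4\mu,\qquad s=4\sigma. \tag{5.1}$$
For small $\sigma$, it maps $\Gamma=\{|\zeta|=1,\ |\zeta-\lambda|\ge s\}$ into $E$. Any fixed compact subset of the interior of $\Omega$ also lies in $E$ for small $\sigma$.

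**Lemma 4.** *Let $\tau''>\tau$ and $M=\lfloor\tau''m/4\rfloor$. There are a compact set $\Omega'$ in the interior of $\Omega$ and a sequence $\epsilon_m\to0$ with the following property. For all small $\sigma$, all $|\mu|\le\sigma$ and all $p\in\mathcal P_m$, the coefficients of $P(\zeta)=p((\lambda-\zeta)/4)=\sum c_k\zeta^k$ satisfy*
$$\sum_{k\ge M}k^2(1+4\sigma)^k|c_k|\le\epsilon_m\|p\|_{\Omega'} .$$

*Proof.* Consider the circle $z=(1-\zeta)/4$, $|\zeta|=r$, as $r\downarrow1$. Its points outside $\Omega$ tend to $0$ and satisfy $|\operatorname{Re}z|\le(r-1)/4$. Choose $\tau<\tau_1<\tau''$. By a), we can fix $r>1$ such that $G<(\tau_1/4)\log r$ on this circle. The inequality persists after translation by a small $\mu$.

Fact c) and Cauchy's estimate now give $|c_k|\le r^{\tau_1m/4-k}\|p\|_\Omega$. For small $\sigma$, the sum in the statement is thus at most $Ke^{-2cm}\|p\|_\Omega$, with $K$ and $c$ independent of $\sigma$.

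Take $\Omega'=(1-\eta)\Omega+\eta/2$. For small $\eta>0$, its Green function is at most $c$ on $\Omega$. Hence $\|p\|_\Omega\le e^{cm}\|p\|_{\Omega'}$, and the result follows. □

We come to the main result.

**Theorem 5.** *For $0<\delta<\sigma$, let $m_*(\sigma,\delta)$ be the least $m$ such that GMRES($m$) converges for every $C\in\mathcal C(\sigma,-\delta)$ and every initial vector. If $\sigma\to0$ and $\min(\delta,\sigma-\delta)/\sigma^2\to\infty$, then*
$$m_*(\sigma,\delta)\sim\frac{3\sqrt3}2\,\frac{\arcsin(\delta/\sigma)}{\sqrt{\sigma^2-\delta^2}} .$$

*Proof.* Put $\Lambda=2\arcsin(\delta/\sigma)/\sqrt{\sigma^2-\delta^2}$. Then $\Lambda\ge2\delta/\sigma^2\to\infty$, and we must show that $m_*\sim\Lambda/\tau$.

Suppose that $L>0$ is fixed, $\lambda=1-L\delta+O(\sigma^2)$ and $s=L\sigma+O(\sigma^2)$. The hypotheses imply $0<1-\lambda<s$ eventually. By (4.1),
$$\alpha\sim L\sqrt{\sigma^2-\delta^2},\qquad-\cos\gamma=\frac\delta\sigma+O(\sigma)\sim\frac\delta\sigma.$$
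As $(\arcsin x)/x$ extends to a positive continuous function on $[0,1]$, we get
$$\frac{2\gamma-\pi}\alpha\sim\frac\Lambda L. \tag{5.2}$$

*Upper bound.* Take $T,\lambda,s$ from Lemma 3, with $\mu=-\delta$. By Theorem 4 i), $\rho_M(I-T/\lambda)<1$ as soon as $M>1+(2\gamma-\pi)/\alpha$. The matrix $I-T/\lambda$ is a polynomial in $C$ of degree at most $n$ without constant term. Hence $\rho_{nM}(C)<1$. By (5.2), $\limsup m_*/\Lambda\le n/L\le1/\tau'$, and we let $\tau'\uparrow\tau$.

*Lower bound.* Let $\tau<\tau''<\tau'''$, $m=\lfloor\Lambda/\tau'''\rfloor$ and $M=\lfloor\tau''m/4\rfloor$. We use (5.1), and Lemma 2 with $a=\lambda$. By (5.2) with $L=4$, all the nodes eventually lie in $\Gamma$.

Put $w=(1-\lambda)/(1+\lambda)$, so that $w\le\chi_j$. Let $\nu$ have mass $w$ at $0$ and mass $w_j(1-w/\chi_j)$ at $\zeta_j$. By (4.5), $\nu$ is a probability measure with $\int\zeta^kd\nu=\lambda^k$ for $k<M$. In particular, $\int|\zeta-\lambda|^2d\nu\le1-\lambda^2$. Taylor's formula at $\lambda$ then gives, for every $k$,
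$$\Big|\int\zeta^kd\nu-\lambda^k\Big|\le k^2(1-\lambda). \tag{5.3}$$

Suppose that $e_m(E)<1$. Subtracting an optimal polynomial from $1$, we obtain $F\in\mathcal P_m$ with $F(0)=0$ and $\operatorname{Re}F>0$ on $E$. The set $E$ contains a fixed domain containing $\Omega'$ and $1/4$. Harnack's inequality for analytic functions with positive real part therefore gives $\|F\|_{\Omega'}\le KF(\lambda/4)$.

For $P(\zeta)=F((\lambda-\zeta)/4)$ we have $P(\lambda)=0$, $P(0)>0$ and $\operatorname{Re}P>0$ on $\Gamma$. By (5.3) and Lemma 4,
$$\frac{1-\lambda}2P(0)\le\operatorname{Re}\int P\,d\nu-P(\lambda)\le(1-\lambda)\,\epsilon_mKP(0).$$
This is impossible for large $m$. Thus $e_m(E)=1$, and Lemma 1 gives $m_*>m$. We let $\tau'''\downarrow\tau$. □

The same reductions give the rate on both sides of the semidefinite case.

**Theorem 6.** *Let $\sigma\to0$, $m\to\infty$ and $|\mu|\le\sigma$. Set $t=\tau m\sigma$ and $\xi=2\mu/(\tau m\sigma^2)$, where $\tau=4/(3\sqrt3)$.*

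i) *Suppose that $t\to0$. If $\limsup\xi<-1$, then eventually $\rho_m(\sigma,\mu)=1$. If $\liminf\xi>-1$, then*
$$1-\rho_m(\sigma,\mu)^2\sim t^2H(\xi),\qquad H(\xi)=\begin{cases}(1+\xi)^2/4,&|\xi|\le1,\\ \xi,&\xi\ge1.\end{cases}$$

ii) *If $\mu=0$ and $t\to t_0\in(0,\pi/2]$, then $\rho_m(\sigma,0)\to1/\cosh(t_0/2)$.*

*Proof.* i) If $\limsup\xi<-1$, apply Theorem 5 with $\delta=(1+\epsilon)\tau m\sigma^2/2$ and a small fixed $\epsilon>0$. Eventually $\delta\le-\mu$, and $m_*(\sigma,\delta)\sim(1+\epsilon)m$. This proves the first statement.

Now let $\liminf\xi>-1$, and put
$$\eta=t^2(1+|\xi|)=t^2+2\tau m|\mu|.$$
Then $\eta\to0$ and $t^2H(\xi)\ge c\eta$. It suffices to prove the estimate with an error $O(\epsilon\eta)+o(\eta)$ for each small fixed $\epsilon>0$, the first constant being independent of $\epsilon$.

*Upper bound for $\rho_m$.* Use Lemma 3 with $\tau'=(1-\epsilon)\tau$. Set
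$$M=\Big\lfloor\frac{\tau'm}{(1+\epsilon)L}\Big\rfloor,\qquad\ell=\lfloor\epsilon M\rfloor,\qquad\omega=\min\Big\{1,\frac{1+\xi}2\Big\},$$
$$P(\zeta)=(1-\omega+\omega\zeta^M)\,\frac{1+\zeta+\dots+\zeta^\ell}{\ell+1}.$$
The polynomial $P\circ g_\mu/P(\lambda)$ belongs to $\mathcal P_m$ and equals $1$ at $0$. Since $m^2\mu^2=o(\eta)$, expansion at $1$ gives
$$P(\lambda)^2=1+(2\omega M+\ell)L\mu+o(\eta). \tag{5.4}$$
We claim that, uniformly in the class,
$$\|P(T)\|^2\le1-\omega(1-\omega)(ML\sigma)^2+o(\eta). \tag{5.5}$$
If $|\mu|>\sigma/2$, then $t^2=o(\eta)$, and von Neumann's inequality suffices. Otherwise, (4.1) gives
$$\alpha^2=L^2(\sigma^2-\mu^2)+O(\sigma^3),\qquad\cos\gamma=\frac\mu\sigma+O(\sigma).$$
Thus $(M+\ell)\alpha\to0$ while $\gamma>\pi/4$ eventually, and Theorem 3 applies.

Both factors of $P(e^{i\theta})$ have modulus at most $1$. For $\alpha\le|\theta|\le\pi/M$, the squared modulus of the first is at most $1-4\omega(1-\omega)\sin^2(M\alpha/2)$. For $\pi/M\le|\theta|\le\pi$, the modulus of the second is
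$$\frac{|\sin((\ell+1)\theta/2)|}{(\ell+1)|\sin(\theta/2)|}.$$
It is at most $1/2$ when $(\ell+1)|\theta|\ge2\pi$. In the remaining range it is uniformly close to $(\sin x)/x$, with $x=(\ell+1)|\theta|/2\in[\pi\epsilon/2,\pi]$. So it stays below a constant less than $1$, and (5.5) follows.

As $ML=(1+O(\epsilon)+o(1))\tau m$, (5.4) and (5.5) yield
$$1-\rho_m(\sigma,\mu)^2\ge t^2\omega(1-\omega+\xi)-O(\epsilon\eta)-o(\eta),$$
and $\omega(1-\omega+\xi)=H(\xi)$.

*Lower bound for $\rho_m$.* Use (5.1) and Lemma 4 with $\tau''=(1+\epsilon)\tau$, so that now $M=\lfloor\tau''m/4\rfloor$. Apply Lemma 2 with
$$a=1-d,\qquad d=2\tau m\sigma^2y,\qquad y=(1+\epsilon)^2\max(1,\xi).$$
Then $Md=O(\eta)$ and, eventually, $|\lambda-1|\le d$. By (4.4), $M\theta_0\to0$ and
$$\theta_0^2\sim\frac{2d}M\sim(1+\epsilon)\max(1,\xi)\,s^2.$$
Since $|\zeta_j-\lambda|^2\ge4\lambda\sin^2(\theta_0/2)$, all the nodes eventually lie in $\Gamma$.

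Let $p\in\mathcal P_m$ with $\|p\|_E\le1$. Write the polynomial $P$ of Lemma 4 as $Q+R$, where
$$R(\zeta)=\sum_{k>M}c_k\big(\zeta^k-1-k(\zeta-1)\big),\qquad Q\in\mathcal P_M.$$
Lemma 4 gives $|R(\zeta)|\le\epsilon_m|\zeta-1|^2$ for $|\zeta|\le1+4\sigma$. As $\sum w_j|\zeta_j-1|^2=2d$, we obtain, for large $m$,
$$\sum_jw_j|Q(\zeta_j)|^2\le1+6\epsilon_md.$$
By (4.5), $\sum w_j\zeta_j^k=a^{|k|}$ for $|k|\le M$. The polynomials $1$ and $\zeta^k(\zeta-a)/\sqrt{1-a^2}$, $0\le k<M$, are therefore orthonormal for these weights. Expanding $Q$ in this basis gives
$$|Q(\lambda)|^2\le(1+6\epsilon_md)\Big(1+\frac{(\lambda-a)^2}{1-a^2}\sum_{k<M}\lambda^{2k}\Big)=1+\frac{M(4\mu+d)^2}{2d}+o(\eta).$$
Since $|R(\lambda)|\le\epsilon_md^2$, it follows that
$$|p(0)|^2\le1+(1+\epsilon)\,t^2\,\frac{(\xi+y)^2}{4y}+o(\eta)=1+t^2H(\xi)+O(\epsilon\eta)+o(\eta).$$
This bounds $e_m(E)^{-2}$, and Lemma 1 completes the proof of i).

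ii) In Lemma 3 we now have $\lambda=1$. For $M=\lfloor\tau'm/L\rfloor$, we have $nM\le m$ and $M\alpha\to t_0\tau'/\tau<\pi/2$. Theorem 4 ii), applied to $I-T$, gives
$$\limsup\rho_m(\sigma,0)\le1\big/\cosh\big(t_0\tau'/(2\tau)\big).$$
Conversely, let $p\in\mathcal P_m$ with $\|p\|_E\le1$. Truncate the polynomial $P$ of Lemma 4 at degree $M=\lfloor\tau''m/4\rfloor$ and apply (4.7). We get
$$|p(0)|\le(1+\epsilon_m)\cosh(M\operatorname{artanh}2\sigma)+\epsilon_m\ \longrightarrow\ \cosh\big(t_0\tau''/(2\tau)\big).$$
We use Lemma 1 and let $\tau'$ and $\tau''$ tend to $\tau$. □

*Remarks.* 1. By Lemma 1, the lower bounds are realized at every cycle of a single run. Theorem 6 thus describes the worst long-run convergence factor as well.

2. For $\mu=0$ and $1\ll m\ll\kappa=1/\sigma$, we have $1-\rho_m^2\sim\frac4{27}m^2/\kappa^2$. For skew symmetric matrices, the classical Chebyshev argument in $C^2$ gives $m^2/\kappa^2$. In this range, admitting an arbitrary semidefinite symmetric part multiplies the worst-case number of cycles by asymptotically $27/4$.

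3. Theorem 5 and monotonicity in $\delta$ show that $m_*(\sigma,\delta)$ stays bounded as $\sigma\to0$ if and only if $\delta=O(\sigma^2)$.

4. The set $E$ contains the disk with diameter $[\sigma,1]$, so $e_m(E)\ge((1-\sigma)/(1+\sigma))^m$. A bound $Ke_m(X)$ for the whole class, with $X\supset E$ and $K\ge2$ as in [6], exceeds $1$ until $m$ is of order $1/\sigma$. It gives no information in the range of Theorem 6 i).

5. We have not determined $m_*$ when $\sigma-\delta=O(\sigma^2)$, nor the sharp rate for large $m$ outside the ranges of Theorem 6.

## 6. Examples

The values below are obtained from the preceding formulas.

*Example 1.* Consider a nonsingular saddle point matrix
$$C=\begin{pmatrix}X&Y^{\rm T}\\-Y&Z\end{pmatrix},\qquad X_{\rm s}\ge0,\quad Z_{\rm s}\ge0 .$$
If $Z=0$ and $X_{\rm s}\ne0$, its symmetric part is neither zero nor definite, so the convergence theorems of [10] do not apply. Theorem 1 and Corollary 1 apply whatever the relative sizes of the blocks.

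*Example 2.* Let $\|B\|\le1.05$ and $\sigma_{\min}(I-B)\ge0.1$. The basic iteration may diverge. In Theorem 4 we have $\alpha\approx0.0845$ and $2\gamma-\pi\approx0.9616$, whose ratio $(2\gamma-\pi)/\alpha$ is about $11.4$. Cycled RRE of width $13$ converges for every such system, whereas width $12$ stagnates for some of them.

*Example 3.* Put $\kappa=1/\sigma\to\infty$. For $\delta=\sigma/2$, Theorem 5 gives $m_*\sim\pi\kappa/2$. For $\delta=\sigma^{3/2}$, it gives $m_*\sim\frac{3\sqrt3}2\sqrt\kappa$, while the bounds discussed in Remark 4 require a restart length of order at least $\kappa$.
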